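# CONVEX SUPREMA WITH NO ACTIVE SUBGRADIENT AT ANY POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Hantoute, and López described the subdifferential of a supremum of convex functions through the exact subgradients of the active functions, restricted to the domain of the supremum. We show that in Banach spaces such subgradients can be missing at every point. If $D$ is the domain of a proper lower semicontinuous convex function and its affine hull is not closed, then there are two such functions with domain $D$, neither of which has a subgradient at any point where it is active. If the affine hull is closed, the exact formula holds everywhere for all finite families of this kind. For closed convex domains and compact index spaces, we determine exactly when failure at every point is possible, both for semicontinuous and for jointly continuous data. A Banach space is reflexive if and only if such a failure occurs on each of its nonempty closed convex subsets with empty relative interior.

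**Key words.** supremum function, active subgradients, qualification conditions, Brøndsted–Rockafellar theorem, scattered spaces

**AMS subject classifications.** 49J52, 46N10, 46B10, 90C25

## 1. Introduction

This paper determines limits of the exact subdifferential calculus for the supremum $f:=\sup_{t\in T}f_t$ of convex functions on a Banach space $X$. Write $T(x):=\{t\in T\mid f_t(x)=f(x)\}$, and consider the set of *active subgradients*

$$\mathcal A(x):=\bigcup_{t\in T(x)}\partial(f_t+\mathrm I_{\operatorname{dom}f})(x)\subset\partial f(x).$$

Suppose that $T$ is compact and that $t\mapsto f_t(z)$ is upper semicontinuous for $z\in\operatorname{dom}f$. Correa, Hantoute, and López [6, Theorem 3] proved that

$$\partial f(x)=\operatorname{co}\mathcal A(x)\tag{1}$$

holds in $\mathbb R^n$ without any qualification condition. In infinite dimensions they obtained

$$\partial f(x)=\overline{\operatorname{co}}\,\mathcal A(x)\tag{2}$$

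when $\operatorname{ri}(\operatorname{dom}f)$ is nonempty and $f$ is relatively continuous there [6, Proposition 1]. For finite $T$, they obtained a refinement of (1) when all the active functions but one are continuous at a point of $\operatorname{dom}f$ [6, Theorem 9].

One might expect part of this to survive without these conditions. If the data are lower semicontinuous (lsc), the Brøndsted–Rockafellar theorem [3] makes $f$, and each $f_t$, subdifferentiable on a dense subset of its domain. This suggests that (2) should produce subgradients at least at some points. We show that it need not produce any. Call a family *barren* if

$$\mathcal A(x)=\emptyset\quad\text{for all }x\in X.$$

Our main result, Theorem 7, constructs a barren pair of lsc convex functions with any prescribed common domain $D$, provided that $D$ is the domain of some proper lsc convex function and $\operatorname{aff}D$ is not closed. Examples of such domains are all infinite-dimensional compact convex sets and the subspace $H^1_0(0,1)$ of $L^2(0,1)$. Together with the Attouch–Brezis theorem [1], this gives a dichotomy for finite lsc families with domain $D$ (Corollary 8): either (1) holds for every family at every point, or there is a pair for which its right-hand side is empty at every point.

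In particular, if [6, Theorem 9] is allowed two exceptional functions, its conclusion can fail wherever $\partial f$ is nonempty. Proposition 4 gives an explicit pair in $\ell_2$, for which the norms of all $\varepsilon$-subgradients of $\varepsilon$-active functions also blow up at any prescribed rate. Corollary 9 draws the consequence for the Fritz John conditions.

Theorem 11 settles the compactly indexed case for closed convex $D$. A barren family of lsc convex functions with domain $D$, upper semicontinuous on a given compact Hausdorff index space $T$, exists if and only if

- $T$ has at least two points and $\operatorname{aff}D$ is not closed, or
- $T$ is not scattered and $D$ is not thick.

For jointly continuous data only the second alternative remains. Thickness, defined in section 2, is an interiority property in the bidual. In a reflexive space it means $\operatorname{ri}D\ne\emptyset$. For closed domains in these spaces, the assumption of [6, Proposition 1] is therefore needed even to guarantee one active subgradient at one point.

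Known qualification-free formulas work with sets larger than $\mathcal A(x)$. They use approximate subdifferentials [2, 4, 8], finite-dimensional sections of the domain [6, 7, 8], or subgradients at nearby points where the functions are only approximately active [5, 9, 12]. Our examples show that some enlargement is unavoidable: convex hulls and limits of the sets $\mathcal A(y)$ produce nothing, even if $y$ ranges over the whole space.

The closest earlier counterexample that we know is due to Phelps [13], who showed that two proper lsc convex functions on a Hilbert space need not have a common point of subdifferentiability. Every barren pair has this property, but barrenness is strictly stronger (Remark 1). A single proper lsc convex function can be nowhere subdifferentiable only outside Banach spaces; see [3, 17]. Sets with interior only in the bidual were studied by Matoušková and Stegall [10] and by Ravasini [14], and we take the idea of thickness from that work.

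Section 2 fixes the terminology, and section 3 gives conditions that exclude barren families. The constructions for finite and for compact index sets occupy sections 4 and 5.

## 2. Notation

Throughout, $X$ is a real Banach space with closed unit ball $\mathbb B$ and dual $X^*$. The class of proper lsc convex functions on $X$ is $\Gamma_0(X)$. The indicator and support functions of a set $K$ are $\mathrm I_K$ and $\sigma_K$. As in [6], $\operatorname{ri}D$ is the interior of $D$ in $\operatorname{aff}D$ if this hull is closed, and is empty otherwise. Subdifferentials are empty outside the domain.

A *compact family on $D$* is a family $\{f_t,\ t\in T\}\subset\Gamma_0(X)$ such that

- $T$ is a nonempty compact Hausdorff space;
- $\operatorname{dom}f_t=D$ for all $t$;
- $t\mapsto f_t(z)$ is upper semicontinuous for every $z\in D$.

Then $f\in\Gamma_0(X)$, $\operatorname{dom}f=D$, and, for $x\in D$, the set $T(x)$ is nonempty and compact and $\mathcal A(x)=\bigcup_{t\in T(x)}\partial f_t(x)$. The family is *finite* if $T$ is finite, and *continuous* if $(t,z)\mapsto f_t(z)$ is continuous on $T\times D$.

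Let $D$ be nonempty, closed, and convex. Let $Z$ be the closed linear span of $D-D$, and let $\|x^*\|_Z$ be the norm of the restriction of $x^*$ to $Z$. We call $D$ *thick* if there are a nonempty bounded closed convex set $K\subset D$ and $\rho>0$ such that, for any finitely many $x_1^*,\dots,x_k^*\in X^*$, some $y\in K$ satisfies

$$\langle x_j^*,y\rangle+\rho\|x_j^*\|_Z\le\sigma_K(x_j^*),\qquad j=1,\dots,k.\tag{3}$$

Clearly $D$ is thick if $\operatorname{ri}D\neq\emptyset$. The converse holds when $X$ is reflexive. Indeed, weak compactness then gives one $y\in K$ satisfying (3) for all functionals, so that $y+\rho(\mathbb B\cap Z)\subset K$ by separation.

A topological space is *scattered* if each of its nonempty subsets has a relatively isolated point. We use three classical results.

- **(BR)** If $g\in\Gamma_0(X)$, then $\partial g$ is nonempty on a dense subset of $\operatorname{dom}g$ [3].
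- **(AB)** If $g_1,g_2\in\Gamma_0(X)$ and $\bigcup_{\lambda\geq0}\lambda(\operatorname{dom}g_1-\operatorname{dom}g_2)$ is a closed subspace, then $\partial(g_1+g_2)=\partial g_1+\partial g_2$ [1]. This applies when the functions have a common domain with closed affine hull.
- **(S)** Every Radon probability measure on a scattered compact Hausdorff space has a point of positive mass. Every compact Hausdorff space that is not scattered maps continuously onto $[0,1]$ [11, 16].

## 3. First results on the existence of active subgradients

The results of this section will show that the later constructions are optimal. The first is a standard consequence of (AB).

**Proposition 1.** *If $\operatorname{aff}D$ is closed, then every finite family on $D$ satisfies* (1) *at every point.*

*Proof.* Let $x^*\in\partial f(x)$. Subtracting a continuous affine function from all the data, assume that $x^*=0$ and $f(x)=0$. The convex set

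$$\{u\in\mathbb R^T\mid \text{for some }z\in D,\ u_t\geq f_t(z)\text{ for all }t\}$$

misses the open negative orthant. Separation gives $\lambda_t\geq0$, with sum one, such that $\sum_t\lambda_tf_t\geq0$ on $D$. Evaluation at $x$ shows that $\lambda_t=0$ for $t\notin T(x)$. Thus $0\in\partial(\sum_{\lambda_t>0}\lambda_tf_t)(x)$, and (AB) yields $0\in\operatorname{co}\mathcal A(x)$. The opposite inclusion always holds. ∎

**Proposition 2.** *Consider a compact family on a closed convex set $D$. Suppose that either*

(i) *$\operatorname{aff}D$ is closed and $T$ is scattered, or*

(ii) *$D$ is thick.*

*Then $\mathcal A(x)\ne\emptyset$ whenever $\partial f(x)\neq\emptyset$.*

*Proof.* As before, assume that $f\geq f(x)=0$.

(i) Consider the functions $u\in C(T)$ for which there is $z\in D$ with $u(t)\geq f_t(z)$ for all $t$. They form a nonempty convex set disjoint from the open cone of negative functions. Hence some Radon probability measure $\mu$ satisfies $\int u\,d\mu\geq0$ for all of them. By (S), there are $t_0\in T$ and $\lambda\in\,]0,1[$ with $\mu(\{t_0\})\geq\lambda$.

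Fix $z\in D$ and $\varepsilon>0$. Take a continuous $\chi:T\to[0,1]$ with $\chi(t_0)=1$ that vanishes outside the open set $\{t\mid f_t(z)<f_{t_0}(z)+\varepsilon\}$. The function

$$u:=\varepsilon+f(z)-(f(z)-f_{t_0}(z))\chi$$

majorizes $t\mapsto f_t(z)$. Integrating and letting $\varepsilon\downarrow0$, we get $\lambda f_{t_0}+(1-\lambda)f\geq0$ on $D$. It follows that $t_0\in T(x)$ and that $x$ minimizes this combination. By (AB), $\partial f_{t_0}(x)\neq\emptyset$.

(ii) Let $K$ and $\rho$ be as in (3). Applying (3) to $x^*$ and $-x^*$ gives $2\rho\|x^*\|_Z\le\sigma_{K-K}(x^*)$, so $2\rho(\mathbb B\cap Z)\subset\operatorname{cl}(K-K)$. We use the following step from the proof of the open mapping theorem. For a bounded closed convex set $K$, a closed subspace $Z\supset K-K$, and $r>0$,

$$r(\mathbb B\cap Z)\subset\operatorname{cl}(K-K)\quad\Longrightarrow\quad\tfrac r2(\mathbb B\cap Z)\subset K-K.\tag{4}$$

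Indeed, successive approximation writes each point of the smaller ball as $\sum_{k\geq1}2^{-k}(a_k-b_k)$ with $a_k,b_k\in K$, and both $\sum2^{-k}a_k$ and $\sum2^{-k}b_k$ belong to $K$. By (4), $\operatorname{aff}D$ is closed.

By Baire's theorem, $f$ is bounded above on a relative neighborhood of some $x_1\in D$. Replace $K$ by $(1-\lambda)x_1+\lambda K$ and $\rho$ by $\lambda\rho$, for small $\lambda>0$. We may then assume that $f\le M$ on $K$. Put $R:=M/\rho$.

We claim that $f_t\geq-R\|\cdot-x\|$ for some $t$. Such an index is active at $x$, and $x$ minimizes $f_t+R\|\cdot-x\|$. The sum rule then gives $\partial f_t(x)\neq\emptyset$, as required.

If the claim fails, $T$ is covered by finitely many nonempty open sets

$$V_j:=\{t\mid f_t(z_j)<-R\|z_j-x\|-\varepsilon_j\},\qquad z_j\in D,\ \varepsilon_j>0.$$

The functions $g_j:=\sup_{t\in V_j}f_t$ form a finite family on $D$ with maximum $f$. Proposition 1 gives a convex combination $0=\sum_{j\in J}\lambda_jx_j^*$ with $g_j(x)=0$ and $x_j^*\in\partial g_j(x)$ for $j\in J$. Since

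$$\langle x_j^*,z_j-x\rangle\le g_j(z_j)<-R\|z_j-x\|,$$

we have $\|x_j^*\|_Z>R$. Using (3) and $\sum_j\lambda_jx_j^*=0$, we reach the contradiction

$$M<\rho\sum_{j\in J}\lambda_j\|x_j^*\|_Z\le\sum_{j\in J}\lambda_j\big(\sigma_K(x_j^*)-\langle x_j^*,x\rangle\big)\le\sup_Kf\le M.\qquad∎$$

**Proposition 3.** *Consider a compact family on $D$. Suppose that either*

(i) *$T$ is finite and all the restrictions $f_t|_D$, except possibly one, are continuous, or*

(ii) *$T$ is scattered and the family is continuous.*

*Then $\partial f=\mathcal A$ on a dense relatively open subset of $D$. In particular, the family is not barren.*

*Proof.* Let $U\subset D$ be nonempty and relatively open. We find a nonempty relatively open subset of $U$ on which $f$ coincides with a single $f_t$. On that subset $\partial f=\partial f_t$, so both assertions follow, the second by (BR).

It is enough to show that, on some nonempty relatively open subset of $U$, $f$ is the maximum of finitely many relatively continuous members. The sets where these members are active then form a finite closed cover of that subset, so one of them has nonempty interior.

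(i) We may assume that $T$ has at least two points. Let $t_0$ be the possible exception and $g:=\max_{t\ne t_0}f_t$. The set $U\cap\{f_{t_0}>g\}$ is relatively open, and $f=f_{t_0}$ on it. If it is empty, then $f=g$ on $U$ and the preceding observation applies.

(ii) Let $T^{(\alpha)}$ denote the Cantor–Bendixson derivatives of $T$, which are eventually empty. By compactness, for each $x\in D$ there is a largest ordinal $\alpha(x)$ such that $T(x)$ meets $T^{(\alpha(x))}$. Choose $x_0\in U$ for which $\alpha:=\alpha(x_0)$ is least.

The compact set $E:=T(x_0)\cap T^{(\alpha)}$ consists of isolated points of $T^{(\alpha)}$. Hence $E$ is finite and $T^{(\alpha)}\setminus E$ is compact. By joint continuity, $T(x)$ misses $T^{(\alpha)}\setminus E$ for all $x\in U$ near $x_0$. By the choice of $\alpha$, it meets $T^{(\alpha)}$. Thus $f=\max_{t\in E}f_t$ near $x_0$. ∎

## 4. Barren families for the max function

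We start with an explicit example. Put $\beta_m:=4^{-m}$ for $m\in\mathbb N=\{1,2,\dots\}$. Given a summable sequence of positive numbers $\rho_m$, consider the compact convex set

$$Q:=\{x\in\ell_2\mid0\le x_m\le\rho_m\text{ for all }m\},$$

and write $y_m:=x_m/\rho_m$. For $x\in Q$ define

$$\Phi(x):=\sum_m\beta_my_m,\qquad
\begin{aligned}f_1(x)&:=\Phi(x)-\inf_{m\text{ odd}}(y_m+\beta_m),\\ f_2(x)&:=\Phi(x)-\inf_{m\text{ even}}(y_m+\beta_m),\end{aligned}\tag{5}$$

and set $f_1=f_2=+\infty$ outside $Q$. Both functions belong to $\Gamma_0(\ell_2)$, and $|f_1-f_2|\le1$ on $Q$.

**Proposition 4.** *Let $\omega:\,]0,\infty[\,\to\,]0,\infty[$ tend to zero at infinity. The sequence $(\rho_m)$ and a number $R_0>0$ can be chosen so that, for all $R\geq R_0$, every $R$-Lipschitz affine minorant $\ell$ of $f_1$ or of $f_2$ satisfies*

$$\ell\le\max\{f_1,f_2\}-\omega(R).\tag{6}$$

*In particular, the pair is barren.*

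*Proof.* Choose $1\le R_0<R_1<\cdots$ tending to infinity such that $\omega(R)\le\beta_{k+1}^2/2$ whenever $R\geq R_{k-1}$. Put $\rho_m:=\beta_m/(2R_m)$.

Let $R\in[R_{k-1},R_k]$, and let $\ell\le f_i$ be affine and $R$-Lipschitz. Let $n\in\{k,k+1\}$ be the index that does not occur in the infimum defining $f_i$. Then $R\rho_m\le\beta_m/2$ for $m\geq n$. Fix $x\in Q$. It suffices to prove that $\ell(x)\le f(x)-\beta_n^2/2$.

If $y_n\geq\beta_n$, obtain $x'$ by replacing $y_n$ with zero. Then

$$\ell(x)\le f_i(x')+R\|x'-x\|\le f_i(x)-\beta_ny_n/2\le f(x)-\beta_n^2/2.$$

If $y_n<\beta_n$, then $f(x)\geq\Phi(x)-2\beta_n$. Obtain $x'$ by replacing $y_m$ with $\max\{y_m,4\beta_n\}$ for all $m>n$. The new coordinates satisfy $y_m'+\beta_m\geq4\beta_n$ for all $m\neq n$. Therefore

$$\ell(x)\le f_i(x')+R\|x'-x\|\le\Phi(x)-4\beta_n+6\beta_n\sum_{m>n}\beta_m\le f(x)-2\beta_n+2\beta_n^2\le f(x)-\beta_n.$$

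This proves (6). An active subgradient would give a continuous affine minorant of $f_1$ or $f_2$ that touches $f$, which (6) excludes. ∎

Estimate (6) also bounds approximate subgradients from below. If $x\in Q$, $f_i(x)\geq f(x)-\varepsilon$, and $x^*$ is an $\varepsilon$-subgradient of $f_i$ at $x$, then

$$\omega(\max\{\|x^*\|,R_0\})\le2\varepsilon.$$

So the norms of all the functionals entering Brøndsted's formula [2] can be made to grow as fast as desired when $\varepsilon\downarrow0$, uniformly in $x$.

*Remark 1.* With the above choice of $(\rho_m)$, the function $\Phi+\mathrm I_Q$ is subdifferentiable only where $y_m=0$ eventually, and $-\Phi+\mathrm I_Q$ only where $y_m=1$ eventually. These two functions have no common point of subdifferentiability, yet by Proposition 3 they do not form a barren pair. The same proposition shows that both members of a barren pair must be discontinuous relative to their common domain.

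A general domain has no independent coordinates. The next two lemmas provide substitutes for the terms $\beta_my_m$ and $-(y_m+\beta_m)$ in (5).

**Lemma 5.** *Let $K\subset X$ be bounded, closed, and convex, with $\operatorname{aff}K$ not closed. For every $r>0$ there are $a,b\in K$ and $x^*\in X^*$ such that*

$$\|a-b\|\le r,\qquad\sigma_{K-K}(x^*)\le1,\qquad\langle x^*,a-b\rangle\geq\tfrac12.$$

*Proof.* Let $Y:=\operatorname{span}(K-K)$ and $C:=\operatorname{cl}(K-K)$. If $Y\cap r\mathbb B\subset C$, then $\overline Y\cap r\mathbb B\subset C$, and (4) gives $Y=\overline Y$, contrary to the assumption. So there is $v\in Y\setminus C$ with $\|v\|\le r$.

The gauge $\gamma$ of $C$ at $v$ lies in $]1,\infty[$. The point $v_0:=v/\gamma$ satisfies $v_0\in C$, $2v_0\notin C$, and $\|v_0\|<r$. Separation and scaling give $x^*$ with $\sigma_C(x^*)\le1<2\langle x^*,v_0\rangle$. Now take $a-b\in K-K$ sufficiently close to $v_0$. ∎

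**Lemma 6.** *Let $w\in\Gamma_0(X)$ be nonnegative, with domain $D$. Suppose that $K:=\{w=0\}$ is bounded, contains $0$, and has nonclosed affine hull. Let $0\le c<c'\le1$, let $\eta\in\,]0,1[$ satisfy $\eta\le c'-c$, and let $R>0$. Let $g:X\to\mathbb R$ be Lipschitz, with $g\le w+c$.*

*Then there are $a\in K$, a functional $x^*\in X^*$ with $|x^*|\le1$ on $K$, and a Lipschitz convex function $h:X\to\mathbb R$ such that*

(i) *$0\le h\le w+c'$;*

(ii) *$h((1-\eta)y+\eta a)\le(1-\eta)w(y)+\eta$ for all $y\in D$;*

(iii) *for every $x\in D$ there is $x'\in D$ with $w(x')\le w(x)+1$ and*

$$\max\{w,g\}(x')+\eta\langle x^*,x'-x\rangle+R\|x'-x\|\le\max\{w,g,h\}(x)-\eta^3/8.\tag{7}$$

*Proof.* Let $\Lambda$ be a Lipschitz constant of $g$. Take $a,b,x^*$ from Lemma 5 with

$$(R+\Lambda)\|a-b\|\le\eta/4.\tag{8}$$

As $0\in K$, we have $|x^*|\le1$ on $K$. Put

$$\lambda:=\eta^2/4,\qquad P:=R+\eta\|x^*\|,\qquad L:=P+(\Lambda+P)/\lambda,$$

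and define

$$h(x):=\inf_{y\in D,\ s\in[0,1]}\Big\{(1-s\eta)w(y)+(1-s)c'+s\eta+L\|x-(1-s\eta)y-s\eta a\|\Big\}.$$

After the substitution $v=(1-s\eta)y$, the first term is a perspective of $w$, and the expression in braces is jointly convex in $(x,v,s)$. Hence $h$ is convex. It is also finite, nonnegative, and $L$-Lipschitz. The choice $s=0$, $y=x$ gives (i), and the choice $s=1$ gives (ii).

To prove (iii), fix $x\in D$ and put $\mu:=\max\{w,g,h\}(x)\le w(x)+1$. Choose $y$ and $s$ that attain the infimum up to $\eta/2$, and set

$$z:=(1-s\eta)y+s\eta a,\qquad x':=(1-s\eta)y+s\eta b,$$

$$W:=(1-s\eta)w(y),\qquad r:=\|x-z\|.$$

By convexity, $w(z)\le W$ and $w(x')\le W$. By the choice of $y$ and $s$,

$$W+(1-s)c'+s\eta+Lr\le\mu+\eta/2.\tag{9}$$

Since $c'\geq\eta$ and $L\geq P$, this gives

$$W+Pr\le\mu-\eta/2.\tag{10}$$

In particular, $w(x')\le w(x)+1$.

We estimate $g(z)$ in two ways. The Lipschitz property gives

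$$g(z)+Pr\le\mu+(\Lambda+P)r.$$

The inequalities $g(z)\le W+c$, (9), $c'-c\geq\eta$, and $c'\le1$ give

$$g(z)+Pr\le\mu-\eta/2+s-(L-P)r.$$

Average these estimates with weights $1-\lambda$ and $\lambda$. By the choice of $L$, the resulting coefficient of $r$ is nonpositive. Together with (10), this yields

$$\max\{W,g(z)\}+Pr\le\mu-\lambda\eta/2+\lambda s.\tag{11}$$

Finally, $x'=z-s\eta(a-b)$. So the left-hand side of (7) is at most

$$\max\{W,g(z)\}+Pr+s\eta(R+\Lambda)\|a-b\|-s\eta^2\langle x^*,a-b\rangle.$$

By (8) and $\langle x^*,a-b\rangle\geq1/2$, the last two terms have sum at most $-\lambda s$. Now (11) proves (7), because $\lambda\eta/2=\eta^3/8$. ∎

We can now prove the main result. It also shows that grouping the data into proper subfamilies does not restore active subgradients.

**Theorem 7.** *Let $D$ be the domain of a function in $\Gamma_0(X)$, and suppose that $\operatorname{aff}D$ is not closed. For each $p\geq2$ there are $f_1,\dots,f_p\in\Gamma_0(X)$, with domain $D$ and maximum $f$, having the following property. If $\emptyset\ne J\subsetneq\{1,\dots,p\}$ and $\ell$ is a continuous affine minorant of $f_J:=\max_{k\in J}f_k$, then*

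$$\inf_X(f-\ell)>0.\tag{12}$$

*Consequently, $\partial f_J(x)=\emptyset$ whenever $f_J(x)=f(x)$, and the family is barren.*

*Proof.* After a translation, assume that $0\in D=\operatorname{dom}w_0$, where $w_0\in\Gamma_0(X)$. Put

$$q:=\max\{w_0-w_0(0),\|\cdot\|^2\},\qquad w:=\max\{q-1,0\},\qquad K:=\{w=0\}.$$

Then $\operatorname{dom}w=D$ and $0\in K\subset\mathbb B$. Since $q$ is convex, $q(0)=0$, and $q\le1+w$, we have

$$\frac{x}{1+w(x)}\in K\quad\text{and}\quad\|x\|^2\le1+w(x)\qquad\text{for all }x\in D.\tag{13}$$

In particular, $\operatorname{aff}K=\operatorname{aff}D$ is not closed.

*Step 1: the construction.* Set

$$c_n:=1-2^{-n},\qquad\eta_n:=2^{-4^n},\qquad\tau_n:=\sum_{m>n}\eta_m.$$

Thus $\tau_n\le2\eta_n^4$ and $\tau_0\le1/2$. For $n=1,2,\dots$ in turn, apply Lemma 6 with

$$g=g_{n-1}:=\max\{0,h_1,\dots,h_{n-1}\},\qquad c=c_{n-1},\qquad c'=c_n,$$

$$\eta=\eta_n,\qquad R=n+\Big\|\sum_{1\le m<n}\eta_mx_m^*\Big\|,$$

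and call the resulting objects $a_n$, $x_n^*$, and $h_n$. Property (i) ensures that $g_n\le w+c_n$, so the induction continues.

By (13), $|x_m^*|\le1+w$ on $D$. Hence $\Phi:=\sum_{m\geq1}\eta_mx_m^*$ converges pointwise to a linear function on $\operatorname{span}D$, and $|\Phi|\le(1+w)/2$ on $D$. For nonempty $S\subset\mathbb N$ define

$$U_S:=\max\Big\{w,\sup_{m\in S}h_m\Big\},\qquad F_S:=\begin{cases}\Phi+U_S&\text{on }D,\\+\infty&\text{elsewhere.}\end{cases}$$

We have $U_S\in\Gamma_0(X)$ and $w\le U_S\le w+1$. Moreover,

$$F_S=(1-\tau_0)U_S+\sum_{m\geq1}\eta_m(x_m^*+1+U_S)-\tau_0,$$

and each term of the series is nonnegative, convex, and lsc. Thus $F_S\in\Gamma_0(X)$ and $\operatorname{dom}F_S=D$.

Let $f_k:=F_{S_k}$, where $S_1,\dots,S_p$ are the residue classes modulo $p$. Then $f=F_{\mathbb N}$, and each $f_J$ in the statement equals $F_S$ for a set $S$ with infinite complement.

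*Step 2: the effect of a missing index.* We claim that, for every $n\in\mathbb N\setminus S$ and $x\in D$, there is $x''\in D$ with

$$F_S(x'')+n\|x''-x\|\le f(x)-\eta_n^3/8+6n\tau_n(w(x)+2).\tag{14}$$

Write $\tau:=\tau_n$ and $\nu:=w(x)+2$. Let $x'$ be given by Lemma 6(iii) at stage $n$, so that $1+w(x')\le\nu$. In $\Phi(x'-x)$, the terms with $m<n$ are absorbed by our choice of $R$, and those with $m>n$ contribute at most $2\tau\nu$. Hence (7) gives

$$\max\{w,g_{n-1}\}(x')+\Phi(x')+n\|x'-x\|\le f(x)-\eta_n^3/8+2\tau\nu.\tag{15}$$

A further small displacement controls all the functions $h_m$ with $m>n$ at once. Put

$$\bar a:=\tau^{-1}\sum_{m>n}\eta_ma_m\in K,\qquad x'':=(1-\tau)x'+\tau\bar a.$$

Convexity and Lemma 6(i) give $w(x'')\le w(x')$ and $h_m(x'')\le h_m(x')+\tau$ for $m<n$. For $m>n$ we can write $x''=(1-\eta_m)y+\eta_ma_m$, where

$$y=\frac{1-\tau}{1-\eta_m}\,x'+\frac{\tau-\eta_m}{1-\eta_m}\,u,\qquad u:=\frac1{\tau-\eta_m}\sum_{i>n,\ i\ne m}\eta_ia_i\in K.$$

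By Lemma 6(ii),

$$h_m(x'')\le(1-\eta_m)w(y)+\eta_m\le w(x')+\tau.$$

Since $n\notin S$, these estimates show that

$$U_S(x'')\le\max\{w,g_{n-1}\}(x')+\tau.$$

In addition,

$$\Phi(x'')-\Phi(x')=\tau\Phi(\bar a-x')\le\tau\nu,\qquad\|x''-x'\|\le2\tau\nu.$$

Combining these inequalities with (15) proves (14), because $3\tau\nu+\tau+2n\tau\nu\le6n\tau\nu$.

*Step 3: conclusion.* Let $S$ have infinite complement, and let $\ell\le F_S$ be continuous and affine. Since $f\geq(w-1)/2$ and $\|\cdot\|^2\le1+w$, there is $M>0$ such that $f-\ell\geq1$ wherever $w>M$.

Choose $n\notin S$ so large that $\ell$ is $n$-Lipschitz and $12n\eta_n(M+2)\le1/16$. If $w(x)\le M$, then (14) and $\tau_n\le2\eta_n^4$ give

$$\ell(x)\le F_S(x'')+n\|x''-x\|\le f(x)-\eta_n^3/16.$$

This proves (12). If $x^*\in\partial f_J(x)$, apply (12) to $\ell=f_J(x)+\langle x^*,\cdot-x\rangle$ to obtain $f_J(x)<f(x)$. ∎

**Corollary 8.** *Let $D$ be the domain of a function in $\Gamma_0(X)$. The following are equivalent:*

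(a) *$\operatorname{aff}D$ is closed;*

(b) *every finite family on $D$ satisfies* (1) *at every point;*

(c) *every pair of functions in $\Gamma_0(X)$ with domain $D$ has an active subgradient at some point.*

*Proof.* Proposition 1 gives (a)⇒(b), (BR) gives (b)⇒(c), and Theorem 7 gives (c)⇒(a). ∎

We next consider the Fritz John condition that [6, Theorem 5(a)] shows to be necessary for optimality in $\mathbb R^n$.

**Corollary 9.** *Let $\{f_1,f_2\}$ be a barren pair on $D$, let $f_0:X\to\mathbb R$ be convex, and let $b\in\mathbb R$. A feasible point $\bar x$ of*

$$\inf\{f_0(x)\mid f_1(x)\le b,\ f_2(x)\le b\}$$

*satisfies*

$$0\in\operatorname{co}\Big\{\partial(f_0+\mathrm I_D)(\bar x)\cup\bigcup_{k\in\{1,2\},\ f_k(\bar x)=b}\partial(f_k+\mathrm I_D)(\bar x)\Big\}\tag{16}$$

*if and only if it minimizes $f_0$ on all of $D$.*

*Proof.* If $f_k(\bar x)=b$, feasibility gives $k\in T(\bar x)$, so the corresponding subdifferential is empty. Thus (16) reduces to $0\in\partial(f_0+\mathrm I_D)(\bar x)$. ∎

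*Example 1.* Take the pair of Proposition 4, $f_0=\|\cdot\|^2$, and $b=-1/2$. Both constraint functions equal $-2/3$ at the point with all $y_m=1$, so the Slater condition holds. The problem has a solution by compactness. The only minimizer of $f_0$ on $Q$ is the origin, which is infeasible because $f(0)=0$. Hence (16) fails at the solution.

*Remark 2.* In $\mathbb R^n$, two nonempty closed convex sets with the same recession cone have a closed convex hull [15, Corollary 9.8.1]. In a Hilbert space this hull can be a proper open subset. For the pair of Proposition 4, the conjugates $f_1^*$, $f_2^*$, and $f^*$ are Lipschitz, and $|f_1^*-f_2^*|\le1$. So the sets $A_k:=\operatorname{epi}f_k^*$ have the same recession cone, and their closed convex hull is $\operatorname{epi}f^*$. By (6), $f^*<\min\{f_1^*,f_2^*\}$ everywhere, so $\operatorname{co}(A_1\cup A_2)\subset\operatorname{int}(\operatorname{epi}f^*)$. Equality holds because a convex set with nonempty interior contains the interior of its closure.

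## 5. Barren families in the compact case

By Proposition 3, a finite barren family cannot be continuous. Finite continuous families can, however, force all the active subgradients to be large. Adding infinitely many such families will remove the active subgradients altogether.

**Lemma 10.** *Let $D$ be closed, convex, and not thick, with $0\in D$. Let $K:=D\cap n\mathbb B$, where $n\in\mathbb N$, and let $R>0$. There are $\delta\in\,]0,1]$ and finitely many Lipschitz convex functions $\psi_j:X\to\mathbb R$, with $|\psi_j|\le2$ on $K$, such that for each $x\in K$ and each $j$ some $x'\in K$ satisfies*

$$\psi_j(x')+R\|x'-x\|\le\max_i\psi_i(x)-\delta.\tag{17}$$

*Proof.* Note that $\operatorname{aff}K=\operatorname{aff}D$. Let $d$ be the diameter of $K$, and choose $\eta>0$ with $\eta(3+Rd)\le1/4$.

Suppose first that $\operatorname{aff}D$ is not closed. Apply Lemma 6 with $w=\mathrm I_K$, $g\equiv c=1/2$, and $c'=1$. Put

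$$\psi_1:=\eta x^*+\tfrac12,\qquad\psi_2:=\eta x^*+h,\qquad\delta:=\eta^3/8.$$

For $j=1$, inequality (17) is (7). For $j=2$, take $x':=(1-\eta)x+\eta a$. By Lemma 6(ii),

$$\psi_2(x')+R\|x'-x\|\le2\eta+R\eta d\le\tfrac14-\eta\le\psi_1(x)-\tfrac14.$$

Suppose now that $\operatorname{aff}D=Z$ is closed. By Baire's theorem, $\operatorname{cl}(K-K)\supset r(\mathbb B\cap Z)$ for some $r>0$. Put $\rho:=r\eta/4$. Since $D$ is not thick, there are finitely many $x_j^*$ for which no $y\in K$ satisfies (3). Functionals vanishing on $Z$ impose no restriction in (3), so we may discard them and normalize the others to $\|x_j^*\|_Z=1$.

The affine functions $e_j:=\sigma_K(x_j^*)-x_j^*$ satisfy

$$e_j\geq0\ \text{ on }K,\qquad\min_je_j<\rho\ \text{ on }K,\qquad\sup_Ke_j\geq r.$$

Choose $b_j\in K$ with $e_j(b_j)\geq r/2$, and set

$$\psi_j:=\max\{0,\,1-e_j/(2\rho)\}.$$

Then $\max_i\psi_i>1/2$ on $K$. Given $x\in K$ and $j$, the point $x':=(1-\eta)x+\eta b_j$ has $e_j(x')\geq2\rho$. Hence $\psi_j(x')=0$, while $R\|x'-x\|\le1/4$. So (17) holds with $\delta=1/4$. ∎

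**Theorem 11.** *Let $D\subset X$ be nonempty, closed, and convex, and let $T$ be a nonempty compact Hausdorff space.*

(a) *There is a barren continuous compact family on $D$ indexed by $T$ if and only if $T$ is not scattered and $D$ is not thick.*

(b) *There is a barren compact family on $D$ indexed by $T$ if and only if either the condition in* (a) *holds, or $T$ has at least two points and $\operatorname{aff}D$ is not closed.*

*Proof.* (a) Necessity follows from Propositions 2(ii) and 3(ii), together with (BR).

For sufficiency, assume that $0\in D$, and put $K_n:=D\cap n\mathbb B$. Start with $\varepsilon_1:=1$. At stage $n$, apply Lemma 10 to $K_n$ with

$$R_n:=\varepsilon_n^{-1}\Big(n+\sum_{m<n}\varepsilon_m\Lambda_m\Big).$$

This gives $\delta_n$ and functions $\psi_{n,j}$, $j\in J_n$. Let $\Lambda_n$ be a common Lipschitz constant for them, and put $\varepsilon_{n+1}:=\varepsilon_n\delta_n/10$. Then

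$$\sum_{m>n}\varepsilon_m\le\varepsilon_n\delta_n/9.\tag{18}$$

For $s$ in the compact space $C:=\prod_nJ_n$, define

$$g_s:=\sum_n\varepsilon_n\psi_{n,s_n}\ \text{ on }D,\qquad g_s:=+\infty\ \text{ elsewhere}.$$

The series converges uniformly on $C\times K_N$ for every $N$. So $s\mapsto g_s|_{K_N}$ is continuous for the uniform norm, and the $g_s$ form a continuous compact family on $D$. Their supremum on $D$ is $\sum_n\varepsilon_n\max_j\psi_{n,j}$.

Suppose that $s$ is active at $x\in D$. Then $\psi_{n,s_n}(x)=\max_j\psi_{n,j}(x)$ for every $n$. For $n\geq\|x\|$, take $x'\in K_n$ from (17) with $j=s_n$. The terms with $m<n$ are absorbed by the choice of $R_n$, and $|\psi_{m,s_m}|\le2$ on $K_n$ for $m>n$. By (18),

$$g_s(x')+n\|x'-x\|\le g_s(x)-\varepsilon_n\delta_n+4\sum_{m>n}\varepsilon_m<g_s(x).$$

Thus $g_s$ has no subgradient at $x$ of norm at most $n$. Since $n$ is arbitrarily large, the family is barren.

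It remains to change the index space. Being a countable product of finite sets, $C$ can be identified with a compact subset of $[0,1]$. Extend $s\mapsto g_s|_D$ to $[0,1]$ by affine interpolation across the gaps of $C$, and as a constant map on each of $[0,\min C]$ and $[\max C,1]$. The extension is still continuous for the uniform norm on each $K_N$. Its values are convex combinations of the original functions, so the supremum is unchanged.

By (S), there is a continuous surjection $\pi:T\to[0,1]$. Define

$$f_t:=g_{\pi(t)}-\operatorname{dist}(\pi(t),C)\ \text{ on }D,\qquad f_t:=+\infty\ \text{ elsewhere}.$$

This continuous family has the same supremum, and $t$ can be active only if $\pi(t)\in C$. It is therefore barren.

(b) Suppose that $\operatorname{aff}D$ is not closed and that $t_1\neq t_2$ belong to $T$. Assign to these indices the pair from Theorem 7. In the notation of its proof, assign to every other index the function $F_{\mathbb N}-2$. It is strictly smaller on $D$ than both members of the pair, since $w\le U_S\le w+1$. The resulting family is upper semicontinuous in $t$ and barren. Together with (a), this proves sufficiency.

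Conversely, suppose that a barren family exists. By (BR), $T$ has at least two points. If $\operatorname{aff}D$ is closed, then Proposition 2 and (BR) show that $T$ is not scattered and $D$ is not thick. ∎

The last result identifies the spaces in which a nonempty relative interior is the only way for a closed domain to exclude barren families.

**Corollary 12.** *The following are equivalent:*

(a) *$X$ is reflexive;*

(b) *every nonempty closed convex $D\subset X$ with $\operatorname{ri}D=\emptyset$ carries a barren continuous compact family indexed by $[0,1]$;*

(c) *every such $D$ carries a barren compact family.*

*Proof.* In a reflexive space thick sets have nonempty relative interior, so Theorem 11 gives (a)⇒(b). The implication (b)⇒(c) is immediate.

Suppose that $X$ is not reflexive. By the theorem of Matoušková and Stegall [10], there are a closed subspace $Z\subset X$ and a closed convex set $D\subset Z$, with empty interior in $Z$, that contains a translate of every compact subset of $Z$. Then $D-D=Z$ and $\operatorname{ri}D=\emptyset$. We may assume that $0\in D$. By Proposition 2 and (BR), it suffices to show that $D$ is thick.

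If it is not, then for each $n$ there is a finite set $E_n\subset X^*$ for which (3) has no solution with $K=D\cap n\mathbb B$ and $\rho=1/(2n)$. For each $n$ and each $x^*\in E_n$, choose $v\in Z$ with

$$\|v\|\le1/n,\qquad\langle x^*,v\rangle\geq\|x^*\|_Z/(2n).$$

These vectors, together with $0$, form a compact set $V$. Some translate $y+V$ lies in $D$, and hence in $D\cap n\mathbb B$ for large $n$. For such $n$, the point $y$ satisfies (3) for all the functionals in $E_n$, a contradiction. ∎

## REFERENCES

[1] H. Attouch and H. Brezis, *Duality for the sum of convex functions in general Banach spaces*, in Aspects of Mathematics and Its Applications, North-Holland, Amsterdam, 1986, pp. 125–133.

[2] A. Brøndsted, *On the subdifferential of the supremum of two convex functions*, Math. Scand., 31 (1972), pp. 225–230.

[3] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., 16 (1965), pp. 605–611.

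[4] S. Caro and A. Hantoute, *Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions*, preprint, arXiv:2602.12821, 2026.

[5] R. Correa, A. Hantoute, and M. A. López, *Valadier-like formulas for the supremum function* I, J. Convex Anal., 25 (2018), pp. 1253–1278.

[6] R. Correa, A. Hantoute, and M. A. López-Cerdá, *Moreau–Rockafellar-type formulas for the subdifferential of the supremum function*, SIAM J. Optim., 29 (2019), pp. 1106–1130.

[7] R. Correa, A. Hantoute, and M. A. López, *Subdifferential of the supremum function: Moving back and forth between continuous and non-continuous settings*, Math. Program., 189 (2021), pp. 217–247.

[8] A. Hantoute, M. A. López, and C. Zălinescu, *Subdifferential calculus rules in convex analysis: A unifying approach via pointwise supremum functions*, SIAM J. Optim., 19 (2008), pp. 863–882.

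[9] O. López and L. Thibault, *Sequential formula for subdifferential of upper envelope of convex functions*, J. Nonlinear Convex Anal., 14 (2013), pp. 377–388.

[10] E. Matoušková and C. Stegall, *A characterization of reflexive Banach spaces*, Proc. Amer. Math. Soc., 124 (1996), pp. 1083–1090.

[11] A. Pełczyński and Z. Semadeni, *Spaces of continuous functions* (III), Studia Math., 18 (1959), pp. 211–222.

[12] P. Pérez-Aros, *Subdifferential formulae for the supremum of an arbitrary family of functions*, SIAM J. Optim., 29 (2019), pp. 1714–1743.

[13] R. R. Phelps, *Counterexamples concerning support theorems for convex sets in Hilbert space*, Canad. Math. Bull., 31 (1988), pp. 121–128.

[14] D. Ravasini, *Haar null closed and convex sets in separable Banach spaces*, Bull. Lond. Math. Soc., 55 (2023), pp. 137–148.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

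[16] W. Rudin, *Continuous functions on compact spaces without perfect subsets*, Proc. Amer. Math. Soc., 8 (1957), pp. 39–42.

[17] G. Wachsmuth, *A convex, finite and lower semicontinuous function with empty subdifferential*, J. Convex Anal., 32 (2025), pp. 877–882.
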